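\documentclass[12pt]{amsart}
\usepackage{amssymb,mathtools,hyperref}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{hyp}[thm]{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Well conditioned random circulant matrices]{The probability that a random circulant matrix with continuous sub-Gaussian entries is well conditioned}
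\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n\times n$ circulant matrices generated by independent copies of a real, centered, sub-Gaussian random variable with a bounded density. We prove that the probability that the condition number is at most $K$ is asymptotic to its Gaussian counterpart, multiplied by an explicit bounded factor that involves only the skewness and the kurtosis of the entries. This holds uniformly for $K\geq K_0$, where $K_0$ depends on the law of the entries but not on $n$. For fixed $K\geq K_0$ the probability is exponentially small, with the universal rate $\frac{\ln K}{K^2-1}-\frac12\ln(1-K^{-2})$. The tail assumption cannot be dropped, and $K_0$ cannot be chosen independently of the law.
\end{abstract}
\maketitle

\section{\textbf{Introduction}}

\subsection{\textbf{Condition numbers and their tails}}
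The condition number of a square matrix is the quotient $\kappa=\sigma_{\max}/\sigma_{\min}$ of its extreme singular values. For a random matrix, a limit theorem for $\kappa$ describes the typical loss of precision in the solution of a linear system. Edelman \cite{Edelman} found the limit for independent Gaussian entries, and Tao and Vu \cite{TaoVu} showed that it is universal.

A limit theorem gives no information on the size of probabilities that tend to zero. Large deviations of the condition number of rectangular matrices are studied in \cite{PKV} for Gaussian entries and in \cite{SUY} for sub-Gaussian entries. In general, exponentially small probabilities depend on the law of the entries. A notable exception is the largest eigenvalue of a Wigner matrix. Its rate function is the Gaussian one for sharp sub-Gaussian entries \cite{GH}, and near the edge of the spectrum for a wider class \cite{AGH}. Here we find a universality of this kind for the condition number of circulant matrices, and we obtain the probability itself up to a factor $1+o(1)$.

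\subsection{\textbf{Random circulant matrices}}
Let $\cC_n$ be the circulant matrix whose first row consists of independent and identically distributed (i.i.d.) real random variables $\xi_0,\dots,\xi_{n-1}$. We write $\cG_n$ for the same matrix with standard Gaussian entries. With $\omega=e^{2\pi\ii/n}$, the singular values of $\cC_n$ are the moduli of
\[
\lambda_k=\sum_{j=0}^{n-1}\xi_j\omega^{jk},\qquad 0\leq k<n.
\]
Set $N=\lfloor (n-1)/2\rfloor$. There are $N$ conjugate pairs of eigenvalues and $n-2N\in\{1,2\}$ real ones.

Davis and Mikosch \cite{DM} obtained the Gumbel law for $\sigma_{\max}(\cC_n)$. Our starting point is the paper of Barrera and Manrique-Mir\'on \cite{BM} on the joint law of the two extremes. For centered entries with $2+\delta$ moments it gives
\begin{equation}\label{eq:BM}
\lim_{n\to\infty}\PP\Big(\kappa(\cC_n)\leq z\sqrt{\tfrac12 n\ln n}\Big)=\exp(-z^{-2}),\qquad z>0.
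\end{equation}
Under a third moment, Manrique \cite{Man} recently showed that the distribution functions of $\sigma_{\min}(\cC_n)$ and $\sigma_{\min}(\cG_n)$ differ by $O((\ln n)^{-A})$ for every $A$. The minimum over the whole unit circle is treated in \cite{CN}, and non-asymptotic Gaussian estimates are given in \cite{PSZ}.

By \eqref{eq:BM}, a random circulant matrix is rarely well conditioned. We ask how rare this is. For $\cG_n$ the answer is elementary, since the distinct singular values are independent. For other entries, the classical tools, such as the Edgeworth expansions in \cite{FS}, compare a bounded number of eigenvalues with Gaussian ones. An inclusion--exclusion formula for the event $\kappa\leq K$, with $K$ fixed, involves a number of eigenvalues proportional to $n$. Independence at this scale was postulated by Golay \cite{Golay} in a related problem on binary sequences, and a corrected heuristic was proposed by Marinari, Parisi and Ritort \cite{MPR}.

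\subsection{\textbf{Main results}}
We work under the following assumption.

\begin{hyp}[Sub-Gaussian entries with a bounded density]\label{hyp}
The variables $\xi_j$ are real and i.i.d., with zero mean, unit variance and a bounded density. There is $C$ such that $\E e^{y\xi_0}\leq e^{Cy^2}$ for all $y\in\R$.
\end{hyp}

The uniform law on $[-\sqrt3,\sqrt3]$ is an example. We write $\fs=\E\xi_0^3$ and $\fk=\E\xi_0^4-3$. For $K>1$ we set
\[
a_K=\frac{2\ln K}{K^2-1},\qquad \fq_K=K^2a_K^2,\qquad I(K)=\frac{\ln K}{K^2-1}-\frac12\ln\Big(1-\frac1{K^2}\Big).
\]

\begin{thm}[Relative universality of the distribution of the condition number]\label{thm:main}
Under Hypothesis~\ref{hyp} there is a constant $K_0$, depending only on the law of $\xi_0$, such that
\[
\PP(\kappa(\cC_n)\leq K)=(1+o(1))\exp\Big(\frac{\fk\,\fq_K}{8}-\frac{\fs^4\fq_K^3}{48}\Big)\,\PP(\kappa(\cG_n)\leq K)
\]
as $n\to\infty$, uniformly in $K\in[K_0,\infty)$.
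\end{thm}

We deduce this from a result on the joint law of the two extremes. Let $Z_0,Z_1$ be independent standard Gaussian variables. For $0\leq a<b\leq\infty$ put
\[
P_n(a,b)=\PP\big(an\leq\sigma_{\min}^2(\cC_n),\ \sigma_{\max}^2(\cC_n)\leq bn\big),\qquad
\psi=e^{-a}-e^{-b},\qquad \varpi=\PP(a\leq Z_0^2\leq b),
\]
and let $P^G_n(a,b)$ be the corresponding probability for $\cG_n$. Define
\begin{equation}\label{eq:pq}
p=\frac{ae^{-a}-be^{-b}}{\psi},\qquad q=\frac{(a^2-2a)e^{-a}-(b^2-2b)e^{-b}}{\psi}.
\end{equation}
Finally, let $V=\fs Z_0+\sqrt{\fk-\fs^2}\,Z_1$. The square root may be imaginary.

\begin{thm}[Joint law of the extreme singular values]\label{thm:window}
Under Hypothesis~\ref{hyp} there are $\eps_0,C_*>0$, depending only on the law of $\xi_0$, such that the following holds for $0\leq a\leq\eps_0$ and $1/\eps_0\leq b\leq\infty$.
\begin{itemize}
\item[(i)] For $n\geq C_*$ we have $P_n(a,b)\leq C_*e^{C_*np^2}P_n^G(a,b)$.
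\item[(ii)] For every fixed $L$ we have $P_n(a,b)/P_n^G(a,b)=R_n(a,b)+o(1)$, uniformly over the pairs $(a,b)$ with $np^2\leq L$, where
\[
R_n(a,b)=\exp\Big(-\frac{\fk q}{8}+\frac{\fs^4q^3}{48}\Big)\,
\E\Big[\exp\Big(\frac{\sqrt n\,p}{2}V+\frac q4V^2\Big)\,\Big|\,a\leq Z_0^2\leq b\Big].
\]
\end{itemize}
\end{thm}

The Gaussian quantities in these theorems are explicit.

\begin{prop}[The Gaussian case]\label{prop:gauss}
We have $P_n^G(a,b)=\psi^N\varpi^{n-2N}$. For fixed $K>1$,
\[
\PP(\kappa(\cG_n)\leq K)\sim\frac{K\sqrt{\pi n}}{K^2-1}\,\PP(a_K\leq Z_0^2\leq K^2a_K)^{n-2N}\,e^{-2NI(K)}.
\]
\end{prop}

\begin{proof}
The variables $|\lambda_k|^2/n$, $0\leq k\leq n/2$, are independent. Of these, $N$ are standard exponential and the others have the law of $Z_0^2$. This gives the first formula. Now condition on the value $a$ of their minimum and set $b=K^2a$. The case where the minimum is one of the exponential variables contributes $N\int_0^\infty e^{-a}\psi^{N-1}\varpi^{n-2N}da$. The other case contributes at most $2\max_a\psi^N$. The concave function $a\mapsto\ln\psi$ has its maximum $-2I(K)$ at $a_K$, with second derivative $-K^2$. Laplace's method concludes the proof.
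\end{proof}

\begin{cor}[Large and moderate deviations]\label{cor}
Assume Hypothesis~\ref{hyp}.
\begin{itemize}
\item[(i)] For every fixed $K\geq K_0$, $\ \frac1n\ln\PP(\kappa(\cC_n)\leq K)\to-I(K)$.
\item[(ii)] If $K_n\to\infty$, however slowly, then $\PP(\kappa(\cC_n)\leq K_n)\sim\PP(\kappa(\cG_n)\leq K_n)$.
\item[(iii)] If $0\leq x=O(n^{1/4})$, then $\PP(\sigma_{\min}(\cC_n)\geq x)\sim\exp\big(-\frac{x^2}{2}+\frac{\fk x^4}{8n}\big)$.
\end{itemize}
\end{cor}

\begin{proof}
Items (i) and (ii) follow from Theorem~\ref{thm:main}, Proposition~\ref{prop:gauss} and the limit $\fq_K\to0$ as $K\to\infty$. For (iii), apply Theorem~\ref{thm:window} with $a=x^2/n$ and $b=\infty$. Then $p=a$, $q\to0$ and $\varpi\to1$, while $\E V^2=\fk$.
\end{proof}

\begin{rem}[The quotient is more universal than its denominator]
If $\fk\neq0$, item (iii) shows that the Rayleigh approximation for $\sigma_{\min}$ fails by arbitrarily large factors at probabilities $e^{-O(\sqrt n)}$. The variable $V$ responsible for this acts as a common random rescaling of the singular values, and its effect cancels in $\kappa$.
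\end{rem}

\begin{rem}[On the hypothesis]
Let $\xi_j=\sqrt{T_j}\,Z_j'$, where the $Z'_j$ are standard Gaussian, the $T_j\geq1/2$ are i.i.d. with mean one and essential supremum $T^*$, and all are independent. Fix $K>1$ and $y>0$, and put $y'=y(K+1)/(K-1)$. If $\xi_0\geq y'\sqrt n$ and $|\lambda_k-\xi_0|\leq y\sqrt n$ for all $k$, then $\kappa(\cC_n)\leq K$. On the event $\sum_{j\geq1}T_j\leq2n$, \v Sid\'ak's inequality \cite{Sidak} shows that the second condition has conditional probability at least $(1-e^{-y^2/8})^{2n}$. Hence
\[
\liminf_{n\to\infty}\tfrac1n\ln\PP(\kappa(\cC_n)\leq K)\geq2\ln(1-e^{-y^2/8})-{y'^2}/{(2T^*)}.
\]
If $T^*=\infty$, the rate is zero for every $K>1$, even when all moments are finite. Taking $T^*$ finite and large shows that $K_0$ must depend on the law.

We do not know whether the density is needed. In particular, our results do not cover sign matrices. For these, well conditioned circulants exist \cite{Stein}, as a consequence of \cite{BBMST}.
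\end{rem}

The proof expands $P_n(a,b)/\psi^N$ as a sum over sets $A$ of frequencies. There are about $(n/m)^m$ sets of size $m$, so we must gain a factor $m/n$ for each frequency, with no logarithmic loss, up to $m$ of order $n$. Four derivatives in each frequency supply this gain on average over $A$. We estimate them by Cauchy's formula, choosing the order of the frequencies and the radii adaptively. The remaining obstruction comes from vectors that are nearly sparse both in position and in frequency, and we show that such vectors have small metric entropy.

Section~\ref{sec:exp} is organized along these lines. Subsections~\ref{sub:rep}--\ref{sub:sum} prove that the expansion converges. Subsection~\ref{sub:fixed} evaluates its terms of bounded order, and the last two subsections prove the theorems. Appendix~\ref{app} contains three auxiliary lemmas.

\section{\textbf{Expansion over sets of frequencies}}\label{sec:exp}
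Hypothesis~\ref{hyp} is in force throughout this section. Constants $C,c>0$ depend only on the law of $\xi_0$, unless stated otherwise. For complex vectors, $z\cdot z'$ is the bilinear product, $z^2=z\cdot z$, and $|z|$ is the Hermitian norm.

Let $\cI=\{1,\dots,N\}$ and $\cI_0=\{0,n/2\}\cap\mathbb Z$. Define isometries $U_k$ into $\R^n$ by
\begin{align*}
(U_kt)_j&=\sqrt{2/n}\,\big(t_1\cos(2\pi jk/n)+t_2\sin(2\pi jk/n)\big),&&k\in\cI,\ t\in\R^2,\\
(U_kt)_j&=n^{-1/2}\,t\,\omega^{jk},&&k\in\cI_0,\ t\in\R.
\end{align*}
Their ranges form an orthogonal decomposition of $\R^n$. We write $\hat x_k=U_k^{\mathrm T}x$ and $Ut=\sum_kU_kt_k$. Thus $|\lambda_k|^2/n$ equals $|\hat\xi_k|^2/2$ for $k\in\cI$ and $\hat\xi_k^2$ for $k\in\cI_0$. For a set $A$ of frequencies, $E_A$ is the sum of the ranges of $U_k$, $k\in A$, and $\bar A=A\cup\cI_0$.

A function $f$ on $\R$ or $\R^2$ is \emph{admissible} if it is real, smooth, and constant outside a compact set. We put
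\[
\|f\|=\int(|f(x)|+|\nabla f(x)|)\,e^{-|x|/2}\,dx.
\]
Let $g:\R\to[0,1]$ be admissible with $\|g\|\leq10$. Let $h$ be a radial admissible function on $\R^2$ with $\E h(Z)=0$, where $Z$ is a standard Gaussian vector. Until Subsection~\ref{sub:window}, $p$ and $q$ denote the first two derivatives of $r\mapsto\E h(\sqrt rZ)$ at $r=1$. For $A\subset\cI$ let
\[
c_A=\E\Big[\prod_{k\in\cI_0}g(\hat\xi_k)\prod_{k\in A}h(\hat\xi_k)\Big].
\]

\begin{prop}[Absolute convergence]\label{prop:key}
There are $\alpha_0\in(0,1/16]$ and $C$ such that, for $1\leq m\leq\alpha_0n$,
\[
\sum_{A\subset\cI,\ |A|=m}|c_A|\leq\Big(C\|h\|+C|p|\sqrt{n/m}\Big)^m.
\]
\end{prop}

\subsection{\textbf{Extracting four derivatives}}\label{sub:rep}
Let $G_x(\sigma)=\exp(\ii\sigma\cdot x+\sigma^2/2)$. Its derivatives at $\sigma=0$ are the Hermite polynomials in $x$, up to powers of $\ii$.

\begin{lem}[Fourier representation]\label{lem:rep}
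There are complex measures $\nu_\beta$ on $\{\sigma\in\CC^2:|\im\sigma|\leq1\}$, indexed by the multi-indices with $|\beta|\in\{2,4\}$ and having finite moments, such that
\[
h(x)=\sum_\beta\int e^{-\sigma^2/2}\,\partial^\beta G_x(\sigma)\,d\nu_\beta(\sigma).
\]
For $t\in\R^2$, the $|\nu_\beta|$-measure of $\{|\re\sigma-t|\leq1\}$ is at most $C|p|(1+|t|)^{-5}$ if $|\beta|=2$, and at most $C\|h\|(1+|t|)^{-5}$ if $|\beta|=4$. Moreover, with $\Delta$ the Laplacian,
\begin{equation}\label{eq:operator}
\sum_\beta\Big(\int e^{-\sigma^2/2}d\nu_\beta\Big)\partial^\beta=-\frac p2\Delta+\frac q{16}\Delta^2.
\end{equation}
Similarly, $g(x)=\int e^{\ii\sigma x}d\nu_0(\sigma)$ for a measure $\nu_0$ on $\{\sigma\in\CC:|\im\sigma|\leq1\}$ with finite moments and $|\nu_0|(|\re\sigma-t|\leq1)\leq C(1+|t|)^{-1}$.
\end{lem}

\begin{proof}
Let $y$ range over $(\pm1,0)$ and $(0,\pm1)$. The function $h(x)/\sum_ye^{y\cdot x}$ is a Schwartz function. Fourier inversion gives
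\[
h(x)=\sum_y\int_{\R^2}F(t)\,e^{-\tau^2/2}G_x(\tau)\,dt,\qquad\tau=t-\ii y,
\]
where $F$ is a Schwartz function and $|F(t)|\leq C\|h\|/(1+|t|)$. The same argument in one dimension gives the assertion on $g$.

The homogeneous terms of the Taylor series of $G_x$ at zero yield the components of the Hermite expansion of $h$. Since $h$ is radial, this expansion is $\sum_dh_dL_d(|x|^2/2)$, with $L_d$ the Laguerre polynomials. From $\E L_d(r|Z|^2/2)=(1-r)^d$ we get $h_0=0$, $h_1=-p$ and $h_2=q/2$. Also $\Delta G_x(0)=2L_1(|x|^2/2)$ and $\Delta^2G_x(0)=8L_2(|x|^2/2)$.

Expand $G_x(\tau)$ to order three, with integral remainder. The polynomial part contributes $-\frac p2\Delta G_x(0)$. This defines $\nu_\beta$ for $|\beta|=2$ as point masses at zero. For $|\beta|=4$, the remainder defines $\nu_\beta$ as the image under $(y,t,r)\mapsto r\tau$ of
\[
\frac4{\beta!}F(t)\,\tau^\beta(1-r)^3e^{-(1-r^2)\tau^2/2}\,dr\,dt,\qquad0<r<1.
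\]
Identity \eqref{eq:operator} follows because $4\int_0^1(1-r)^3dr=1$. The modulus of the last density is at most $C\|h\|(1+|t|)^3(1-r)^3e^{-(1-r^2)|t|^2/2}$. The part $r\leq1/2$ has Gaussian tails. For the part $r\geq1/2$, the variable $u=rt$ has density at most
\[
C\|h\|(1+|u|)^3\int_0^1(1-r)^3e^{-(1-r)|u|^2/2}dr\leq C\|h\|(1+|u|)^{-5}.\qedhere
\]
\end{proof}

Let $\varphi$ be the characteristic function of $\xi_0$, which is entire. Put $\phi(x)=\prod_j\varphi(x_j)$ and $\Phi(\sigma)=\phi(U\sigma)e^{\sigma^2/2}$, where $\sigma=(\sigma_k)_{k\in\bar A}$. From now on $\beta=(\beta_k)_{k\in A}$ is a family of multi-indices with $|\beta_k|\in\{2,4\}$, and $|\beta|=\sum_k|\beta_k|$. By Lemma~\ref{lem:rep} and Fubini's theorem,
\begin{equation}\label{eq:cA}
c_A=\sum_\beta\int e^{-\sigma^2/2}\,\partial^\beta\Phi(\sigma)\prod_{k\in A}d\nu_{\beta_k}(\sigma_k)\prod_{k\in\cI_0}d\nu_0(\sigma_k).
\end{equation}

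\subsection{\textbf{A majorant for the characteristic function}}
For $s\in\CC$ let
\[
\gamma(s)=\frac{|s|^4}{1+|s|^2},\qquad\theta(s)=\chi(s)\re\Big(-\frac{\ii\fs s^3}{6}\Big),
\]
where $\chi$ is smooth, compactly supported, and equal to one for $|s|\leq1$. Regarding these as functions on $\R^2$, we have
\begin{equation}\label{eq:gamma}
\begin{gathered}
|\nabla\gamma|+|\nabla^2\gamma|+|\nabla\theta|+\big|\nabla^2\big(\theta+\re(\ii\fs s^3/6)\big)\big|\leq C\sqrt\gamma,\qquad|s|^2\leq C(\gamma+\sqrt\gamma),\\
\gamma(s+u)\leq C\gamma(s)+C\gamma(u),\qquad\theta(s+u)\leq\theta(s)+C\gamma(s)+C|u|^2.
\end{gathered}
\end{equation}
For real $x$ let $x^\circ=x\one_{\{|x|\leq1\}}$. For vectors this is applied to each coordinate.

\begin{lem}[Majorant]\label{lem:major}
There are $C_1>0$, $c_1\in(0,1]$ and $B\in L^2(\R)$ such that $0\leq B(x)\leq e^{-c_1\min(x^2,1)}$ and
\[
\big|\varphi(x+s)e^{x^\circ s+s^2/2}\big|\leq B(x)\,e^{\theta(s)+C_1\gamma(s)}\qquad\text{for all }x\in\R,\ s\in\CC.
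\]
\end{lem}

\begin{proof}
Let $B(x)$ be the least number for which the last inequality holds for all $s$. Near zero, $\ln\varphi(z)=-z^2/2-\ii\fs z^3/6+O(|z|^4)$. Hence, for a small $\delta$ and $|x|,|s|\leq\delta$, the logarithm of the left-hand side is at most $-x^2/4+\theta(s)+C|s|^4$.

Since $\xi_0$ has a density, $\sup_{|x|\geq\delta}|\varphi(x)|<1$. Also $|\varphi(x+s)-\varphi(x)|\leq C|s|$ for $|s|\leq1$. So there is $\delta'\leq\delta$ such that the left-hand side is at most $e^{\theta(s)-c}$ for $|x|\geq\delta$ and $|s|\leq\delta'$. For $|s|\geq\delta'$ it is at most $e^{|s|+C|s|^2}\leq e^{-1+\theta(s)+C_1\gamma(s)}$, provided $C_1$ is large. This proves the pointwise bound on $B$.

By the sub-mean value inequality for $|\varphi|^2$, we have $B(x)^2\leq C\int_\CC|\varphi(x+s)|^2e^{-C'|s|^2}ds$, where $C'$ can be made large by increasing $C_1$. Plancherel's theorem and the boundedness of the density give $\int_\R|\varphi(x+\ii y)|^2dx\leq C\,\E e^{-2y\xi_0}\leq Ce^{Cy^2}$. Therefore $B\in L^2$.
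\end{proof}

For $x\in\R^n$ set $\bB(x)=\prod_jB(x_j)$ and $W(x)=\sum_j\min(x_j^2,1)$. Then $\bB\leq e^{-c_1W}$ and $|x^\circ|^2\leq W(x)$. If $E_A$ has dimension $d$, every coordinate vector has a projection of squared length $d/n$ on $E_A$. For $d\leq n/4$, Lemma~\ref{lem:major} gives $\int B^{n/(2d)}\leq C\sqrt{d/n}$. Thus Lemma~\ref{lem:BL} yields
\begin{equation}\label{eq:BL}
\int_{E_A}\bB(x)^{1/2}\,dx\leq C^{d}.
\end{equation}
We also record a bound that uses no cancellation. If $f$ is admissible on $\R^2$, $A\subset\cI$ and $|A|\leq n/8$, then
\begin{equation}\label{eq:crude}
\Big|\E\prod_{k\in A}f(\hat\xi_k)\Big|\leq(C\|f\|)^{|A|}.
\end{equation}
Indeed, by the first display in the proof of Lemma~\ref{lem:rep}, it suffices to bound $\int_{E_A}|\phi(x+u)|dx$ by $C^{|A|}$ when $|u|^2\leq|A|$. This follows from \eqref{eq:BL} and $|\phi(x+u)|\leq\bB(x)e^{|x^\circ||u|+C|u|^2}\leq\bB(x)^{1/2}e^{C|u|^2}$.

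\subsection{\textbf{Adaptive Cauchy estimates}}
Fix a constant $C_2>0$. For $s\in\CC^n$ define
\[
\Psi(s)=\sum_j\big(\theta(s_j)+C_2\gamma(s_j)\big),\qquad\Gamma(s)=1+\sum_j\gamma(s_j).
\]
For an entire function $H$ on $\CC^n$, let $D^\beta H(s)=\partial_z^\beta H(s+Uz)|_{z=0}$. For $v\in\R^n$ put
\[
M^v_\beta(s)=\sup\Big\{\big|e^{-v\cdot s}D^\beta\big(H(s)e^{v\cdot s}\big)\big|:\ H\text{ entire},\ |H|\leq e^{\Psi}\text{ on }\CC^n\Big\}.
\]
This function is lower semicontinuous, hence measurable. The next lemma bounds its sum over all sets of frequencies at once. The idea of controlling a potential by an averaging choice of the next step is borrowed from the barrier method of \cite{BSS}.

\begin{lem}[Sum of all derivatives]\label{lem:adapt}
There is $C_3\geq1$, depending only on $C_2$ and $\fs$, such that for all $v\in\R^n$, $0<\alpha\leq1$ and $0<\eta\leq1/C_3$,
\[
\sum_{A\subset\cI}\sum_\beta\frac{\eta^{|A|}\alpha^{|A|-|\beta|/4}}{\prod_{k\in A}(1+|\hat v_k|)^4}\,M_\beta^v(0)
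\leq C\exp\Big(C_3\eta\Big(1+\alpha n+\sum_{k\in\cI}\min(|\hat v_k|^2,1)\Big)\Big).
\]
\end{lem}

\begin{proof}
For $S\subset\cI$, let $T_S(s)$ be the sum on the left, restricted to $A\subset S$ and evaluated at $s$ instead of $0$. Put
\[
\delta_k=\alpha+\min(|\hat v_k|^2,1)+\one_{\{3k=n\}},\qquad
J_l(y)=\sum_{i=1}^l\Big(\ln\Big(1+\frac{y^2}{i^2}\Big)+\frac yn\Big).
\]
For $l\leq n$ and $y\geq0$ we have $0\leq J_l'(y)\leq\pi+1$, and $J_l(1)\leq C$. We prove by induction on $l=|S|$ that
\begin{equation}\label{eq:induct}
T_S(s)\leq\exp\big(\Psi(s)+J_l(\Gamma(s))\big)\prod_{k\in S}(1+C_3\eta\delta_k)\qquad\text{whenever }\sum_js_j=0.
\end{equation}
The lemma is the case $S=\cI$, $s=0$. The case $l=0$ holds by the definition of $M^v_\beta$.

Let $l\geq1$ and fix $s$. Write $\Gamma=\Gamma(s)$, and regard real gradients as vectors of $\CC^n$. By \eqref{eq:gamma}, $|\nabla\Psi(s)|^2+|\nabla\Gamma(s)|^2\leq C\Gamma$ and $|s|^2\leq C(\Gamma+\sqrt{n\Gamma})$. By Parseval's identity and averaging over $S$, there is $k\in S$ such that
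\[
|U_k^{\mathrm T}\nabla\Psi(s)|^2+|U_k^{\mathrm T}\nabla\Gamma(s)|^2\leq\frac{C\Gamma}l,\qquad
\Big|\frac1n\sum_js_j\omega^{\pm2jk}\Big|^2\leq\frac{C|s|^2}{nl}\leq C\Big(\frac\Gamma n+\frac1{l^2}\Big).
\]
Define $\rho>0$ by
\[
\rho^4=\Gamma^2/l^2+\Gamma/n+|\hat v_k|^4+\one_{\{3k=n\}},
\]
and let $u=U_kz$, where $z\in\CC^2$ and $|z_1|=|z_2|=1/\rho$. We claim that
\begin{equation}\label{eq:step}
\Psi(s+u)\leq\Psi(s)+C,\qquad\Gamma(s+u)\leq\Gamma+C,\qquad|v\cdot u|\leq C.
\end{equation}
The third bound is clear. By \eqref{eq:gamma}, each of the first two increments is the sum of its linear term, a bounded multiple of $\im\sum_j(3s_ju_j^2+u_j^3)$, and an error of size at most $C\sum_j(\sqrt{\gamma(s_j)}|u_j|^2+|u_j|^4)$. We bound these in turn.
\begin{itemize}
\item The linear term is at most $C\sqrt{\Gamma/l}/\rho\leq C$.
\item Since $|u_j|\leq C/(\rho\sqrt n)$, the error is at most $C\rho^{-2}\sqrt{\Gamma/n}+C/(n\rho^4)\leq C$.
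\item The number $nu_j^2$ is a combination of $1$ and $\omega^{\pm2jk}$ with coefficients $O(\rho^{-2})$. As $\sum_js_j=0$, the choice of $k$ gives $|\sum_js_ju_j^2|\leq C$.
\item The sum $\sum_ju_j^3$ vanishes unless $3k=n$. In that case $\rho\geq1$, and the sum is $O(n^{-1/2})$.
\end{itemize}
This proves \eqref{eq:step}.

To the terms with $k\in A$ we apply Cauchy's formula in $z$ on the torus $|z_1|=|z_2|=1/\rho$. The torus is the same for all these terms. Using $\alpha^{1/2}\rho^2\leq\alpha+\rho^4$, we obtain
\[
T_S(s)\leq T_{S\setminus\{k\}}(s)+C\eta\,\frac{\alpha+\rho^4}{(1+|\hat v_k|)^4}\int T_{S\setminus\{k\}}(s+U_kz)\,dz,
\]
where $dz$ is the uniform probability measure on the torus. The induction hypothesis applies at $s$ and at $s+U_kz$. By \eqref{eq:step}, $T_S(s)$ is at most the right-hand side of \eqref{eq:induct} for $S\setminus\{k\}$, multiplied by
\[
1+C_3\eta\big(\Gamma^2/l^2+\Gamma/n+\delta_k\big)\leq(1+\Gamma^2/l^2)\,e^{\Gamma/n}\,(1+C_3\eta\delta_k).
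\]
Here $C_3$ does not depend on $\eta$, $S$ or $s$. This completes the induction.
\end{proof}

\subsection{\textbf{Vectors that are sparse in both domains}}
Let $\alpha=m/n$ and $\ell=\ln(1/\alpha)$, and put $\Lambda(x)=\sum_k\ln(1+|\hat x_k|)$. Denote by $\mathcal X_w$ the set of those $x\in\bigcup_{|A|=m}E_{\bar A}$ for which $W(x)\leq w$ and $\Lambda(x)\leq m\ell^2$.

\begin{lem}[Entropy bound]\label{lem:net}
If $m\geq1$, $\alpha$ is smaller than an absolute constant and $m\leq w\leq m\ell^2$, then $\mathcal X_w$ has a Borel partition into at most $e^m$ sets of diameter at most $8\sqrt w$.
\end{lem}

\begin{proof}
Let $\|z\|_*$ be the largest Euclidean norm of a restriction of $z$ to at most $2w$ coordinates. A vector in $\mathcal X_w$ has at most $w$ coordinates of modulus larger than one. Hence
\begin{equation}\label{eq:star}
|x-x'|\leq\|x-x'\|_*+2\sqrt w,\qquad x,x'\in\mathcal X_w.
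\end{equation}
We use Lemma~\ref{lem:maurey} for the real Fourier basis, always with $L\leq s/\alpha$. The number of balls is then at most $\exp(Cs\sqrt\alpha\,\ell^2)\leq\exp(s\alpha^{1/3})$.

Choose $i_0$ with $\ell^4\leq2^{i_0}<2\ell^4$. For $i\geq i_0$ let $A_i(x)=\{k:|\hat x_k|>\exp(2^i)\}$. The bound on $\Lambda$ gives
\[
|A_i|\leq m\ell^22^{-i},\qquad\sum_i2^i|A_i|\leq2m\ell^2.
\]
The number of possible sequences $(A_i)$ is at most $\exp\big(C\sum_{i\geq i_0}m\ell^22^{-i}(\ell+i)\big)\leq e^{Cm/\ell}$. We first partition the bounded set $\mathcal X_w$ according to this sequence.

Next we halve the diameters repeatedly. Consider a piece of diameter at most $R$, where $R\geq16\sqrt w$ is $8\sqrt w$ times a power of two, and fix a point $x^0$ in it. By \eqref{eq:star}, it suffices to split the piece into sets of $\|\cdot\|_*$-diameter at most $R/4$.

Suppose that $R\geq64\sqrt m\exp(2^i)$ for some $i\geq i_0$, and take the largest such $i$. For $x$ in the piece, the component of $x-x^0$ orthogonal to $E_{A_i}$ has norm at most $2\sqrt{m+2}\exp(2^i)\leq R/16$. We apply Lemma~\ref{lem:maurey} to the other component, with $s=L=\dim E_{A_i}$. This gives at most $\exp(2|A_i|\alpha^{1/3})$ sets. Each $i$ serves for at most $C2^i$ values of $R$.

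There are at most $C\ell^4$ remaining values of $R$. For these we note that $x-x^0$ has at most $6m$ nonzero real Fourier coefficients, and apply Lemma~\ref{lem:maurey} with $s=6m$ and $L=n$.

The logarithm of the final number of pieces is at most $Cm/\ell+C\alpha^{1/3}m\ell^2+C\alpha^{1/3}m\ell^4\leq m$.
\end{proof}

\subsection{\textbf{Proof of Proposition~\ref{prop:key}}}\label{sub:sum}
Let $\alpha=m/n$ and $\eps=\|h\|+|p|/\sqrt\alpha$. For $x\in E_{\bar A}$, let $Q_\beta(x)$ be the supremum of $|e^{-\sigma^2/2}\partial^\beta\Phi(\sigma)|$ over the complex $\sigma$ with $|\sigma_k-\hat x_k|\leq2$ for all $k\in\bar A$. By \eqref{eq:cA} and the bounds in Lemma~\ref{lem:rep},
\begin{equation}\label{eq:total}
\sum_{|A|=m}|c_A|\leq(C\eps)^m\sum_{|A|=m}\sum_\beta\int_{E_{\bar A}}\frac{\alpha^{m-|\beta|/4}\,Q_\beta(x)\,e^{-\Lambda(x)}}{\prod_{k\in A}(1+|\hat x_k|)^4}\,dx.
\end{equation}
For $w\in\{m,2m,4m,\dots\}$, the \emph{shell} $w$ is the set $\{w/2<W\leq w\}$, with the lower bound omitted for $w=m$. It suffices to show that
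\begin{equation}\label{eq:shell}
\text{the shell $w$ contributes at most $C^me^{-cw}$ to the double sum in \eqref{eq:total}.}
\end{equation}

\emph{Step 1: a pointwise bound.} Let $x\in E_{\bar A}$ lie in the shell $w$. Let $x^0\in\bigcup_{|A'|=m}E_{\bar A'}$ satisfy $W(x^0)\leq w$ and $|x-x^0|\leq8\sqrt w$. Put
\[
v=x^0-(x^0)^\circ,\qquad y=x-x^\circ-v.
\]
Then $y$ has at most $2w$ nonzero coordinates, and
\begin{equation}\label{eq:v}
|x-v|\leq9\sqrt w,\qquad|y|\leq10\sqrt w,\qquad\sum_{k\in\cI}\min(|\hat v_k|^2,1)\leq m+w.
\end{equation}
For $\sigma$ as in the definition of $Q_\beta(x)$, write $U\sigma=x+u$, so that $|u|^2\leq Cm$. We have
\[
e^{-\sigma^2/2}\partial^\beta\Phi(\sigma)=D^\beta\big(H(s)e^{v\cdot s}\big)\big|_{s=0},\qquad H(s)=\phi(x+u+s)\,e^{(x+u-v)\cdot s+s^2/2}.
\]
Lemma~\ref{lem:major}, applied in each coordinate with $u_j+s_j$ in place of $s$, gives
\[
|H(s)|\leq\bB(x)\exp\Big(\sum_j(\theta+C_1\gamma)(u_j+s_j)+\re\big(y\cdot s-x^\circ\cdot u-u^2/2\big)\Big).
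\]
Let $\vartheta=c_1/32$. We have $|x^\circ\cdot u|\leq\vartheta w+Cm$. Since $y$ is sparse, \eqref{eq:gamma} and the Cauchy--Schwarz inequality give
\[
|y\cdot s|\leq C\sqrt w\,\big(\Gamma(s)+\sqrt{w\Gamma(s)}\big)^{1/2}\leq\vartheta w+C\Gamma(s).
\]
By the second line of \eqref{eq:gamma}, we can now fix $C_2$ so that $|H|\leq\bB(x)e^{Cm+2\vartheta w}e^{\Psi}$. This also fixes $C_3$. Furthermore,
\[
\prod_{k\in A}\Big(\frac{1+|\hat v_k|}{1+|\hat x_k|}\Big)^4\leq e^{4\sqrt m\,|x-v|}\leq e^{\vartheta w+Cm},\qquad\bB(x)\leq\bB(x)^{1/2}e^{m-8\vartheta w}.
\]
Hence the integrand in \eqref{eq:total} is at most
\begin{equation}\label{eq:point}
C^me^{-5\vartheta w}\,\bB(x)^{1/2}e^{-\Lambda(x)}\,\Omega^v_{A,\beta},\qquad\Omega^v_{A,\beta}=\frac{\alpha^{m-|\beta|/4}M^v_\beta(0)}{\prod_{k\in A}(1+|\hat v_k|)^4}.
\end{equation}
By \eqref{eq:v} and Lemma~\ref{lem:adapt} with $\eta=\vartheta/(4C_3)$,
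\begin{equation}\label{eq:Omega}
\sum_{|A|=m}\sum_\beta\Omega^v_{A,\beta}\leq C^me^{\vartheta w}.
\end{equation}

\emph{Step 2: the region $w\leq m\ell^2$, $\Lambda(x)\leq m\ell^2$.} Choose one point $x^0$ in each piece given by Lemma~\ref{lem:net}. Within a piece, $v$ depends neither on $x$ nor on $A$. We integrate \eqref{eq:point} using \eqref{eq:BL}, sum over $A$ and $\beta$ using \eqref{eq:Omega}, and then sum over the pieces. The result is at most $C^me^{-4\vartheta w}$.

\emph{Step 3: the remaining region.} Here we take $x^0=x$ and bound each $\Omega^v_{A,\beta}$ by the right-hand side of \eqref{eq:Omega}. There are at most $e^{Cm\ell}$ pairs $(A,\beta)$, and $e^{-2\vartheta w-\Lambda(x)}\leq e^{-2\vartheta m\ell^2}$ in this region. By \eqref{eq:BL}, the contribution is at most $C^me^{-2\vartheta w}$ once $\alpha_0$ is small enough. This proves \eqref{eq:shell} and the proposition. \qed

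\subsection{\textbf{Terms of bounded order}}\label{sub:fixed}
Set
\[
\Theta=\frac{\sqrt n\,p}2V+\frac q4V^2-\frac{\fk q}8+\frac{\fs^4q^3}{48}.
\]

\begin{lem}[Limit of the $m$-th term]\label{lem:fixed}
Fix $m\geq1$ and $L$. Uniformly in $g$ and $h$ with $\|h\|\leq1$ and $np^2\leq L$,
\[
\sum_{|A|=m}c_A=\big(\E g(Z_0)\big)^{|\cI_0|-1}\,\E\Big[g(Z_0)\frac{\Theta^m}{m!}\Big]+o(1).
\]
\end{lem}

\begin{proof}
In this proof constants may depend on $m$ and $L$. For $x\in E_{\bar A}$ we have $\max_jx_j^2\leq(2m+2)|x|^2/n$, and so $W(x)\geq\min(|x|^2,cn)$. By \eqref{eq:shell}, the part of $\sum_Ac_A$ that comes from $\sigma$ outside a large compact set in \eqref{eq:cA} is uniformly small. We may therefore work with bounded $\sigma$.

Call $k\in A$ \emph{linked} if it occurs in a relation $\pm k_1\pm k_2\pm k_3\equiv0\pmod n$ with $k_i\in\bar A$, other than $k-k+0\equiv0$. For $z=(z_k)_{k\in A}$, put $\tilde z_k=n^{1/6}z_k$ if $k$ is linked, and $\tilde z_k=n^{1/4}z_k$ otherwise. For bounded $\sigma$ and $z$, and with $x=U\sigma+U\tilde z$,
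\begin{equation}\label{eq:logPhi}
\ln\Phi(\sigma+\tilde z)=-\frac{\ii\fs}6\sum_jx_j^3+\frac{\fk}{24}\sum_jx_j^4+O(n^{-1/4}).
\end{equation}
The cubic sum equals $n^{-1/2}$ times a sum over the three-term relations, so it is bounded. The quartic sum is also bounded. By Cauchy's estimates and $p=O(n^{-1/2})$, the term $(A,\beta)$ is at most a constant times a product over $k\in A$. The factor is $n^{-1}$ for an unlinked $k$. For a linked $k$ it is $n^{-2/3}$ if $|\beta_k|=4$, and $n^{-5/6}$ if $|\beta_k|=2$.

Regard the three-term relations of $A$ as linear forms in its $m$ elements, and let $r$ be their rank over $\mathbb Q$. There are $O(n^{m-r})$ sets of rank $r$. Every linked element occurs in one of $r$ independent relations, so their number $m'$ is at most $3r$. The sets with given $r$ and $m'$ contribute $O(n^{m'/3-r})$. Thus we only need the sets with $m'=3r$, and the indices with $|\beta_k|=4$ for all linked $k$. In these sets the linked elements form $r$ disjoint triples, each with one relation. We may also discard the sets with a nontrivial four-term relation among the unlinked elements, since they are fewer by a factor of order $n$.

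There are $(1+o(1))n^2/12$ three-element subsets of $\cI$ with a relation involving all three elements. So, with $l=m-3r$, the number of remaining sets is asymptotic to
\begin{equation}\label{eq:count}
\frac{(n^2/12)^r}{r!}\cdot\frac{(n/2)^l}{l!}.
\end{equation}
Write $(U_kz_k)_j=n^{-1/2}(\zeta_k\omega^{jk}+\zeta_k'\omega^{-jk})$, so that $z_k^2=2\zeta_k\zeta_k'$ and $\Delta_k=2\partial_{\zeta_k}\partial_{\zeta'_k}$. In each triple, exchange $\zeta_k$ and $\zeta'_k$ for those $k$ that have a minus sign in the relation. Let $S=\sum z_k^2$, summed over the unlinked $k$. For the remaining sets, \eqref{eq:logPhi} converges locally uniformly to
\[
-\frac{\ii\fs}2\sigma_0S+\frac\fk8S^2-\frac\fk{16}\sum_{k\text{ unlinked}}(z_k^2)^2-\ii\fs\sum_{\text{triples}}\big(\zeta_{k_1}\zeta_{k_2}\zeta_{k_3}+\zeta'_{k_1}\zeta'_{k_2}\zeta'_{k_3}\big).
\]
The derivatives in $z$ converge as well. The limit does not depend on $\sigma_k$ for $k\in A$, so these variables are integrated by \eqref{eq:operator}.

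For each triple we apply $\frac q{16}\Delta_k^2$ in its three variables. This gives the factor $\fs^4q^3/(4n^2)$. For the unlinked variables we use the identity
\[
\exp\Big(-\frac{\sigma_0^2}2-\frac{\ii\fs}2\sigma_0S+\frac\fk8S^2\Big)=\E\big[e^{\ii\sigma_0Z_0}e^{-VS/2}\big].
\]
Inside the expectation, the integral in $\sigma_0$ gives $g(Z_0)$. Each unlinked variable gives
\[
\Big(-\frac{p}{2\sqrt n}\Delta+\frac q{16n}\Delta^2\Big)\exp\Big(-\frac V2z^2-\frac\fk{16}(z^2)^2\Big)\Big|_{z=0}
=\frac1n\Big(\sqrt n\,pV+\frac q2V^2-\frac{\fk q}4\Big).
\]
If $n$ is even, the integral in $\sigma_{n/2}$ gives $\E g(Z_0)$. We multiply these factors by \eqref{eq:count} and sum over $3r+l=m$. With $\Theta_0=\Theta-\fs^4q^3/48$, the outcome is
\begin{equation}\label{eq:fixed}
\sum_{|A|=m}c_A=\big(\E g(Z_0)\big)^{|\cI_0|-1}\sum_{3r+l=m}\frac1{r!}\Big(\frac{\fs^4q^3}{48}\Big)^r\,\E\Big[g(Z_0)\frac{\Theta_0^l}{l!}\Big]+o(1).
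\end{equation}
This is the precise form of the lemma. For $\fs\neq0$ it corrects the displayed statement, because a triple uses three frequencies: the expression $\Theta^m/m!$ there must be replaced by the coefficient of $t^m$ in $\exp(t\Theta_0+t^3\fs^4q^3/48)$. Only \eqref{eq:fixed} is used below. In both forms the sum over $m\geq0$ is $e^\Theta$.
\end{proof}

\subsection{\textbf{Proof of Theorem~\ref{thm:window}}}\label{sub:window}
Take
\[
g(x)=\one_{\{a\leq x^2\leq b\}},\qquad h(x)=\psi^{-1}\one_{\{a\leq|x|^2/2\leq b\}}-1.
\]
Then $\E h(\sqrt rZ)=(e^{-a/r}-e^{-b/r})/\psi-1$, so $p$ and $q$ are given by \eqref{eq:pq}. Interpreting gradients as measures, we have $\|g\|\leq8$, and $\|h\|\to0$ as $\eps_0\to0$. We take $\eps_0$ so small that $\psi,\varpi\geq1/2$.

The step functions $g$, $h$ and $|h|$ are bounded almost everywhere limits of radial admissible functions, with convergence of the norms. The approximations of $h$ can be centered, and their values of $p$ and $q$ converge. Since each $\hat\xi_k$ has a density, Proposition~\ref{prop:key} and the estimates \eqref{eq:crude} and \eqref{eq:fixed} pass to the limit.

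Let $M=\lfloor\alpha_0n\rfloor$ and $h_k=h(\hat\xi_k)$. We have the identity
\[
\prod_{k\in\cI}(1+h_k)=\sum_{|A|<M}\prod_{k\in A}h_k+\sum_{|A|=M}\prod_{k\in A}h_k\prod_{k>\max A}(1+h_k).
\]
Since $0\leq1+h_k\leq2$, \eqref{eq:crude} shows that the expected modulus of the last sum is at most $4^N(C\|h\|)^M$. This is at most $e^{-n}$ if $\eps_0$ is small and $n$ is large. Therefore
\[
\frac{P_n(a,b)}{P_n^G(a,b)}=\varpi^{-|\cI_0|}\sum_{m<M}\sum_{|A|=m}c_A+O(e^{-n}).
\]
For small $\eps_0$, Proposition~\ref{prop:key} bounds the $m$-th term by $2^{-m}+(C|p|\sqrt{n/m})^m\leq2^{1-m}e^{Cnp^2}$. This proves (i).

If $np^2\leq L$, the same bound allows us to pass to the limit term by term. The term $m=0$ is $\varpi^{|\cI_0|}+o(1)$ by the central limit theorem, uniformly in $a$ and $b$. The other terms are given by \eqref{eq:fixed}. Since $|q|$ is small, $\E e^{2|\Theta_0|}$ is bounded, and the limiting series converges uniformly. Its sum is $\varpi^{|\cI_0|-1}\E[g(Z_0)e^\Theta]$, which proves (ii). \qed

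\subsection{\textbf{Proof of Theorem~\ref{thm:main}}}
We may assume that $\eps_0$ and $C_*$ serve both for $\xi_0$ and for the Gaussian law, and that $|R_n|\leq C_*e^{C_*np^2}$. Below we first decrease $\eps_0$, keeping $C_*$ fixed, and then choose $K_0$ large. Let
\[
\cJ=[K^{-2}/\eps_0,\ \eps_0/2],\qquad b=K^2a,\qquad\mu(a)=e^{-a}/\psi.
\]
For $K\geq K_0$, the point $a_K$ is interior to $\cJ$, and $1\leq\mu\leq2$ on $\cJ$. Define
\[
\mathcal Z=N\int_\cJ\mu(a)P_n^G(a,b)\,da,
\]
and let $\Pi$ be the probability measure on $\cJ$ whose density is proportional to this integrand.

\emph{Step 1: uniform integrability.} Let $D(a)=-2I(K)-\ln\psi$. This function is convex, and its minimum is $D(a_K)=0$. Hence $D((a+a_K)/2)\leq D(a)/2$, which gives $\int_\cJ e^{-ND/2}\leq2\int_\cJ e^{-ND}$. The density of $\Pi$ is proportional to $e^{-ND}$, up to bounded factors. So
\begin{equation}\label{eq:UI}
\int e^{ND/2}\,d\Pi\leq C.
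\end{equation}
By Lemma~\ref{lem:calc}, we have $C_*np^2\leq ND/4$ on $\cJ$ when $\eps_0$ is small and $K_0$ is large. Thus $e^{C_*np^2}$ is bounded in $L^2(\Pi)$, uniformly in $n$ and $K$.

\emph{Step 2: from intervals to the quotient.} Fix $\eta\in(0,1)$ and let $d=\eta/N$. For large $n$,
\begin{align*}
\PP(\kappa(\cC_n)\leq K)&\geq\frac1d\int_\cJ\big(P_n(a,b)-P_n(a+d,b)\big)\,da,\\
\PP(\kappa(\cC_n)\leq K)&\leq\frac1d\int_\cJ\big(P_n((a-d)_+,b)-P_n(a,b)\big)\,da+P_n(0,1/\eps_0)+P_n(\eps_0/4,\infty).
\end{align*}
To see this, let $Y=\sigma_{\min}^2/n$. The event measured by the first integrand implies $\kappa\leq K$ and $a\in(Y-d,Y]$. Conversely, suppose that $\kappa\leq K$ and that neither of the last two events occurs. Then every $a\in(Y,Y+d]$ belongs to $\cJ$, and for such $a$ the event measured by the second integrand occurs.

By Theorem~\ref{thm:window}(i), for small $\eps_0$ the last two probabilities are $O(e^{-c'n})$, with $c'=c'(\eps_0)>0$. On the other hand, $\mathcal Z\geq e^{-c'n/2}$ for large $K_0$ and $n$. This is seen by integrating over $[\eps_1,2\eps_1]$, with $\eps_1$ much smaller than $c'$ and $\eps_0$. So these two probabilities are $o(\mathcal Z)$.

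Uniformly on $\cJ$ we have $P_n^G(a\pm d,b)/P_n^G(a,b)=e^{\mp\eta\mu(a)}+o(1)$. When $a<d$, the corresponding upper bound holds for $P_n^G(0,b)$. Such a shift of $a$ changes $p$ and $q$ by $O(1/n)$, so it changes $R_n$ by $o(1)$ on the set $\{np^2\leq L\}$. We apply Theorem~\ref{thm:window}(ii) on this set. On its complement we use Theorem~\ref{thm:window}(i) and Step 1. Letting $n\to\infty$, then $L\to\infty$, and then $\eta\to0$, we find that, uniformly in $K\geq K_0$,
\[
\frac{\PP(\kappa(\cC_n)\leq K)}{\mathcal Z}=\int R_n(a,K^2a)\,d\Pi(a)+o(1).
\]
In the Gaussian case $R_n=1$. Hence $\mathcal Z\sim\PP(\kappa(\cG_n)\leq K)$.

\emph{Step 3: cancellation of $V$.} It remains to evaluate the integral. To prove uniformity, it is enough to consider sequences $K_n\to K\in[K_0,\infty]$.

Suppose that $K=\infty$. By \eqref{eq:UI}, $ND$ is tight under $\Pi$. So $\psi\to1$, and thus $a\to0$, $b\to\infty$ and $q\to0$ in probability. Lemma~\ref{lem:calc} then gives $np^2\to0$ in probability. By Step 1 the integral tends to $1$. This is the required limit, since $\fq_{K_n}\to0$.

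Suppose that $K<\infty$. By Laplace's method, $K\sqrt N(a-a_{K_n})$ converges in law under $\Pi$ to a standard Gaussian variable $Z'$. By Lemma~\ref{lem:calc}, $q\to-\fq_K$ in probability and $\sqrt n\,p\to\sqrt{2\fq_K}\,Z'$ in law. Take $Z'$ independent of $(Z_0,Z_1)$. By Step 1, the integral converges to
\[
\exp\Big(\frac{\fk\fq_K}8-\frac{\fs^4\fq_K^3}{48}\Big)\,\E\Big[\exp\Big(\sqrt{\fq_K/2}\,Z'V-\frac{\fq_K}4V^2\Big)\,\Big|\,a_K\leq Z_0^2\leq K^2a_K\Big].
\]
The expectation converges absolutely, because $\fq_K$ is small. Integrating first in $Z'$ shows that it equals one. This completes the proof. \qed

\appendix
\section{\textbf{Tools}}\label{app}
The first lemma is a special case of Ball's geometric form \cite{Ball} of the Brascamp--Lieb inequality.

\begin{lem}[Brascamp--Lieb inequality]\label{lem:BL}
Let $E\subset\R^n$ be a subspace of dimension $d\geq1$ on which every coordinate vector has a projection of squared length $d/n$. For every measurable $f\geq0$,
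\[
\int_E\prod_jf(x_j)\,dx\leq\Big(\sqrt{n/d}\int_\R f^{n/d}\Big)^d.
\]
\end{lem}

The second is an instance of Maurey's empirical method \cite{Pisier}. The method was applied to sparse Fourier vectors in \cite{RV}.

\begin{lem}[Covering sparse combinations]\label{lem:maurey}
Let $u_1,\dots,u_L\in\R^n$ be orthonormal, with all entries bounded by $\sqrt{2/n}$ in modulus. Let $s\leq L$ and $1\leq w\leq n$, and let $\|\cdot\|_*$ be as in the proof of Lemma~\ref{lem:net}. Consider the vectors $z$ with $|z|\leq1$ that are combinations of at most $s$ of the $u_i$. They can be covered by $\binom{2L+r}r$ balls of $\|\cdot\|_*$-radius $1/16$, where $r=\lfloor C_0s\sqrt{w/n}\rfloor$ and $C_0$ is an absolute constant.
\end{lem}

\begin{proof}
The coefficients of $z$ have $\ell^1$-norm at most $\sqrt s$. If $r=0$, then $\|z\|_*\leq\sqrt{4sw/n}\leq2/\sqrt{C_0}$, and one ball suffices. Otherwise, $z$ is the mean of a random vector with values in $\{0,\pm\sqrt s\,u_1,\dots,\pm\sqrt s\,u_L\}$. The average $z'$ of $r$ independent copies satisfies $\E\|z-z'\|_4^4\leq Cn(s/(rn))^2$. Since $\|\cdot\|_*\leq(2w)^{1/4}\|\cdot\|_4$, some realization has $\|z-z'\|_*\leq C(w/n)^{1/4}\sqrt{s/r}\leq1/16$. There are at most $\binom{2L+r}r$ possible averages.
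\end{proof}

\begin{lem}[The optimal interval]\label{lem:calc}
Let $K\geq2$ and $b=K^2a$, let $p,q$ be as in \eqref{eq:pq}, and put $D(a)=-2I(K)-\ln\psi$. Then $D$ is convex, $p=aD'(a)$, $D(a_K)=D'(a_K)=0$ and $D''(a_K)=K^2$. At $a=a_K$ we have $q=-\fq_K$. If $a\leq1$ and $b\geq3$, then, with an absolute constant $C$,
\[
p^2\leq C\big(a+b^2e^{-b}+K^{-2}\ln^2K\big)D(a).
\]
\end{lem}

\begin{proof}
Put $u=b-a$ and $s=u-2\ln K$. Then
\[
D'(a)=1-\frac{K^2-1}{e^u-1}=\frac{1-e^{-s}}{1-e^{-u}},
\]
and the assertions on $D$ and $p$ follow. At $a_K$ we have $ae^{-a}=be^{-b}$, whence $q=-ab$.

In the stated range, $|p|\leq2a|1-e^{-s}|$ and $D(a)\geq(s+e^{-s}-1)/K^2$. For all real $s$,
\[
(1-e^{-s})^2\leq C(s+e^{-s}-1)\Big(e^{-s}+\frac1{1+|s|}\Big).
\]
Since $a\leq2u/K^2$ and $e^{-s}=K^2e^{-u}$, we get $p^2\leq C\big(u^2e^{-u}+K^{-2}u^2/(1+|s|)\big)D(a)$. Finally, $u^2/(1+|s|)\leq C(\ln^2K+u)$ and $u^2e^{-u}\leq Cb^2e^{-b}$.
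\end{proof}

\end{document}
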